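# Time-Based Progression without a Learning Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** In numerical experiments, the manpower planning model of Jaillet, Loke and Sim recommends a minimum time-in-grade before promotion. Its authors attribute this to learning and to late disengagement. We ask what the model recommends when time-in-grade has no effect on productivity, wages or resignations. We study its stationary version, with integrality relaxed and zero dismissal thresholds, and consider grades whose promotion openings are positive but scarce. The minimum time-in-grade survives. Every optimal plan promotes nobody before a threshold, and promotes part, but never all, of each cohort in every later year. We prove this at every positive finite risk level when the dismissal constraints are imposed in expectation. We also prove it for any weighting of dismissal risk when the targets are tight enough around a unique staffing vector. In that regime we find the optimal risk level up to a bounded error, and the threshold obeys a half rule: it is an integer nearest to half the time-in-grade at which strict seniority would promote. The limiting plan reduces the variance of the grade size by up to one quarter relative to strict seniority, and this constant is sharp.

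## 1. Introduction

Many large organizations require employees to serve a minimum time in a grade before they can be promoted. Such rules are usually defended by what time does to people: they learn, they reveal their ability, and eventually they grow restless.

Jaillet, Loke and Sim (2022), henceforth JLS, give this practice quantitative support. Their Strategic Manpower Planning model fixes intakes and promotion fractions in advance, so as to minimize the Aumann and Serrano (2008) riskiness of missing organizational targets. On civil service data, the optimal promotion policy is a threshold in time-in-grade. JLS explain it by two features of the data. Productivity rises in the early years, and employees who wait too long may resign.

We ask whether the threshold needs these features. Suppose that all employees in a grade are equally productive, equally paid and equally likely to leave. Does the model still make them wait? We show that it does, and for tight targets we determine how long.

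### Why Time-in-Grade Can Matter

Time-in-grade measures the age of a forecast as well as the experience of an employee. In the JLS model the size of an entering cohort is known, while an old cohort carries years of accumulated uncertainty. Retaining a fraction $p$ of a cohort multiplies its mean by $p$ and its variance by $p^2$. Promotion therefore removes risk from a grade, and a scarce opening is best spent where the ratio of variance to mean is high.

This favours old cohorts. However, thinning a cohort lowers that same ratio, so emptying it wastes openings. The two effects suggest a waiting period followed by gradual promotion. The riskiness index depends on the whole moment generating function, so a proof needs more than this variance argument.

### Literature Review

Promotion by seniority and promotion without regard to seniority are the two classical rules of manpower planning (see Bartholomew et al. 1991). Robinson (1974) and Stanford (1985) analyse both as given rules. Grinold and Stanford (1974) optimize fractional flows through a hierarchy, and Davies (1982) combines fixed promotion proportions with random wastage. Under random turnover, structural results are known for hiring (Gans and Zhou 2002, Chen et al. 2026). In economics, seniority rules have been derived from incentives (Ke et al. 2018) and from accumulated experience (Dawid et al. 2019).

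The closest work is JLS itself, where the threshold is a numerical observation. We know of no earlier theorem on the shape of optimal promotion in their model.

We use their pipeline recursion and their convexity theorem. The plan in Theorem 2 moves a state variable to a target as fast as possible and holds it there. This pattern is familiar from Spence and Starrett (1975) and from constant-escapement harvesting (Reed 1979). Bounding a third derivative by the second, as in Proposition 1, is a device used by Bach (2010).

### Contributions

Our results concern the stationary model under Assumption 1. They apply to grades that have some promotion openings, but too few to promote everyone at time-in-grade one.

1. With dismissal constraints imposed in expectation, every optimal plan is a threshold plan at every positive finite risk level. The threshold is bounded below in terms of the mean stay and the risk level (Theorem 1).
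2. For a given intake and mean size, we find the unique plan of least variance. Its variance exceeds $3/4$ of that under strict seniority, and the constant is sharp (Theorem 2 and Remark 2).
3. For any weighting of dismissal risk, optimal plans converge to this plan as the targets tighten in the sense of Assumption 2. For all sufficiently tight targets they are exact threshold plans that obey the half rule (Theorem 3).

### Notation

Let $[L]=\{1,\dots,L\}$. We drop the grade index when discussing one grade. For a retention probability $q\in(0,1)$, write
$$\varepsilon=1-q,\qquad \langle x\rangle=\frac{1-q^x}{\varepsilon},\qquad \rho(y)=\log(1-q+qe^y).$$
Thus $\rho$ is the relay function of JLS. Results of JLS are numbered as in their manuscript.

## 2. Manpower Planning with Flat Data

In the JLS model, $\tilde s_l^{t,\tau}$ is the number of employees in grade $l\in[L]$ at time $t$ who have time-in-grade $\tau$. We take $L\ge2$. The planner chooses the intakes $s_l^{t,0}$ and the retained fractions $p_l^{t,\tau}\in[0,1]$, and
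$$\tilde s_l^{t+1,\tau+1}\sim \mathrm{Bin}\big(p_l^{t,\tau}\tilde s_l^{t,\tau},\,q_l^{\tau+1}\big). \tag{1}$$
Employees who are not retained are promoted into the intake of grade $l+1$. Any shortfall in that intake is hired, and any excess is dismissed. Following JLS, we call $1-p$ the promotion fraction.

The planner minimizes the *risk level* $k$, subject to $k\log\mathbb E[e^{\tilde z/k}]\le0$ for the normalized violation $\tilde z$ of each target.

**Assumption 1 (Flat Data).** *Retention probabilities $q_l\in(0,1)$, wages, productivities and spans of control are positive and depend only on the grade. There is no forced retirement. Targets and normalization parameters are constant over time. The dismissal thresholds are zero.*

After normalization, each target $j\in\mathcal J$ on the stock requires that $\sum_l u_{jl}\sum_\tau\tilde s_l^{t,\tau}\le U_j$. We use only the following facts about the rows $u_j$.

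- The headcount, budget and productivity rows have no zero entry. We call them *global*. The headcount row is positive.
- In a span-of-control row, the last nonzero entry is negative and $U_j=0$.

### Stationary Plans

A stationary plan gives each grade an intake $I\ge0$ and fractions $p_0,p_1,\dots\in[0,1]$. By pipeline invariance, the logarithmic moment generating function of the cohort with time-in-grade $\tau$ satisfies
$$\Lambda_0(y)=Iy,\qquad \Lambda_{\tau+1}(y)=\Lambda_\tau\big(p_\tau\rho(y)\big). \tag{2}$$
We relax integrality as JLS do, so (2) is the definition of the model. Means and variances are derivatives of these functions at zero.

The cohort means are $m_0=I$ and $m_{\tau+1}=qp_\tau m_\tau$. We identify a plan with its sequence of means, which satisfies $0\le m_{\tau+1}\le qm_\tau$. We set $p_\tau=0$ when $m_\tau=0$. The mean size $N=\sum_\tau m_\tau$ and the mean outflow $O=\sum_\tau(1-p_\tau)m_\tau$ satisfy
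$$I=\varepsilon N+qO. \tag{3}$$
The mean stay in the grade is $S=N/I$.

Distinct pipelines are independent, so the size and the outflow have logarithmic moment generating functions
$$G(y)=\sum_\tau\Lambda_\tau(y),\qquad H(y)=\sum_\tau\Lambda_\tau\big((1-p_\tau)y\big).$$
The variance of the size is $V=G''(0)$.

### Model Formulation

The stationary model is
$$
\begin{aligned}
k^*=\inf\ \ &k>0\\
\text{s.t.}\ \ & f_j:=k\sum_lG_l(u_{jl}/k)-U_j\le0 &&\forall j\in\mathcal J,\\
& h_l:=k\theta_lH_l\big(1/(k\theta_l)\big)-I_{l+1}\le0&&\forall l<L,\\
& O_L=0.
\end{aligned}\tag{4}
$$
Here $\theta_l>0$ normalizes the dismissal constraint. We also allow $\theta_l=\infty$. This gives $h_l=O_l-I_{l+1}$, the dismissal constraint in expectation.

Define $R_0=1$ and $R_{\tau+1}(y)=R_\tau(p_\tau\rho(y))\rho'(y)/q$. Then $\Lambda_\tau'=m_\tau R_\tau$ and $R_\tau(0)=1$. The number $a_\tau=R_\tau'(0)$ is the cohort's ratio of variance to mean. It satisfies
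$$a_0=0,\qquad a_{\tau+1}=\varepsilon+qp_\tau a_\tau,\qquad a_\tau\le1-q^\tau .$$

**Proposition 1.** *For every plan and every $\tau$, we have $0\le R_\tau'<R_\tau$ and $|R_\tau''|\le R_\tau'$, and $R_\tau-R_\tau'$ is nondecreasing. Consequently,*
$$a_\tau e^{-|y|}\le R_\tau'(y)\le a_\tau e^{|y|},\qquad 0\le\Lambda_\tau(y)-m_\tau y\le\tfrac12m_\tau y^2e^{|y|}, \tag{5}$$
$$\tfrac12Vy^2e^{-|y|}\le G(y)-Ny\le\tfrac12Vy^2e^{|y|},\qquad 0\le H(y)-Oy\le\tfrac12Ny^2e^{|y|}. \tag{6}$$

*Proof.* See Appendix A.1. □

For fixed $y$, both $\Lambda_\tau(y)$ and $\Lambda_\tau((1-p_\tau)y)$ are convex and positively homogeneous in $m$ (JLS, Theorem 1 and Proposition 6). To see this, put $d_i=m_i/q^i$. The two functions are obtained from $yd_\tau$ and $y(d_\tau-d_{\tau+1})$ by applying $\xi\mapsto d_i\rho(\xi/d_i)$ for $i=\tau,\dots,1$. Each of these maps is jointly convex, homogeneous, and increasing in $\xi$.

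Hence $f_j$ and $h_l$ are convex in the means. They are nonincreasing in $k$, because $G$ and $H$ are convex in $y$ and vanish at zero. By (5), all the series have geometric tails, so $f_j$ and $h_l$ are continuous in $(k,I,p)$ under coordinatewise convergence. The headcount target bounds the intakes. An optimal plan therefore exists whenever $0<k^*<\infty$.

The next result shows that (4) is the long-horizon form of the JLS model, in which plans may vary over time.

**Proposition 2 (Long Horizons).** *Suppose Assumption 1 holds and $0<k^*<\infty$. Let $k_T^*$ be the optimal risk level of the $T$-period JLS model from a fixed initial workforce. Then $\liminf_T k_T^*\ge k^*$.*

*If the initial grade sizes are the mean sizes of an optimal stationary plan, then $k_T^*\le k^*$ for all $T$. In that case, average an optimal $T$-period plan over its entering cohorts. Every limit point of these averages as $T\to\infty$ is optimal for (4).*

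*Proof.* See Appendix A.2. □

## 3. Thresholds at Every Risk Level

Call the plan of a grade *time-based with threshold $n$* if
$$p_\tau=1\quad(\tau<n),\qquad 0<p_\tau<1\quad(\tau\ge n).$$

**THEOREM 1 (Time-Based Progression).** *Suppose Assumption 1 holds, all $\theta_l=\infty$, and $0<k^*<\infty$. Take any optimal plan for (4) and any grade $l<L$ with $0<I_{l+1}<q_lI_l$. Then $O_l=I_{l+1}$, and the plan of grade $l$ is time-based with a threshold $n\ge1$. Moreover,*
$$n+1\ \ge\ \tfrac3{16}\,e^{-2Y}S_l,\qquad\text{where } Y=\max_j|u_{jl}|/k^*.$$

### The Marginal Cost of a Cohort

For $\tau\ge i$, define $z_{\tau,\tau}(y)=y$ and $z_{\tau,i}(y)=p_i\rho(z_{\tau,i+1}(y))$. Then $\Lambda_\tau(y)=\Lambda_i(z_{\tau,i}(y))$. The function $z_{\tau,i}$ is $\Lambda_{\tau-i}$ for the plan with unit intake and fractions $p_i,p_{i+1},\dots$. By (5), it is $O(q^{\tau-i})$, uniformly over plans and bounded $y$. This justifies the termwise differentiations below.

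Let $\kappa(z)=z-\rho(z)/\rho'(z)$. Strict convexity of $\rho$ gives $\kappa(z)>0$ for $z\ne0$.

Fix $i\ge1$ and vary $m_i$ with the other means held fixed. Then
$$m_i\frac{\partial}{\partial m_i}=p_{i-1}\frac{\partial}{\partial p_{i-1}}-p_i\frac{\partial}{\partial p_i}.$$
Apply this to $\Lambda_\tau(y)$ for $\tau\ge i$, and write $z=z_{\tau,i}(y)$. The first term gives $\Lambda_i'(z)\rho(z)/\rho'(z)$. The second gives $-z\Lambda_i'(z)$ if $\tau>i$, and zero if $\tau=i$. Hence
$$g_i(y):=\frac{\partial G(y)}{\partial m_i}=yR_i(y)-\sum_{\tau\ge i}(R_i\kappa)\big(z_{\tau,i}(y)\big). \tag{7}$$
If $m_{i-1}>0=m_i$, then (7) equals $\rho(y)/q$, which is the correct one-sided derivative.

Call an index $i\ge1$ *raisable* if $m_i<qm_{i-1}$, and *lowerable* if $m_{i+1}<qm_i$. Let $\mathcal D$ be the convex set of plans with $O_L=0$ and with $O_l\le I_{l+1}$ whenever $\theta_l=\infty$.

**Proposition 3 (Exchange Conditions).** *Let $0<k^*<\infty$, and fix an optimal plan. There are multipliers $\mu_j,\nu_l\ge0$ that sum to one, with $\nu_l=0$ if $\theta_l=\infty$, such that at $k=k^*$ the function*
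$$\mathcal L=\sum_j\mu_jf_j+\sum_l\nu_lh_l$$
*is nonnegative on $\mathcal D$ and zero at the optimal plan.*

*Fix a grade, let $\gamma_i=\partial\mathcal L/\partial m_i$, and let $i_0$ be raisable. Then*
$$\gamma_{i_0}\ge\gamma_i\qquad\text{if } i \text{ is lowerable}, \tag{8}$$
$$\gamma_{i_0}\ge\inf\{\gamma_\tau:\tau>i,\ p_i=\dots=p_{\tau-1}=1\}\qquad\text{if } i\ge1,\ p_i=1. \tag{9}$$

*Proof.* No plan in $\mathcal D$ makes all the $f_j$, and all the $h_l$ with $\theta_l<\infty$, strictly negative. Otherwise $k$ could be lowered. The vectors that dominate the constraint values of some plan in $\mathcal D$ form a convex set. Separating this set from the open negative orthant gives the multipliers. At the optimal plan we also have $\mathcal L\le0$.

For (8), move a small mass from $m_i$ to $m_{i_0}$. This preserves $I$ and $N$, and hence $O$ by (3). The plan stays in $\mathcal D$, so $\mathcal L$ cannot fall.

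If the set of indices in (9) is finite, its last member is lowerable and (8) applies. If it is infinite, take the mass proportionally from all $m_\tau$ with $\tau>i$. Then $\gamma_{i_0}$ is at least a weighted average of those $\gamma_\tau$. □

The main step is the following inequality. A year without promotions strictly raises the marginal cost of a cohort. This holds for upper and lower targets alike, whatever the plan does in other years.

**Proposition 4 (Ageing).** *If $i\ge1$ and $p_i=1$, then $g_{i+1}(y)>g_i(y)$ for every $y\ne0$.*

*Proof.* See Appendix A.3. □

*Proof of Theorem 1.* Put $y_j=u_{jl}/k^*$, so that $\gamma_i=k^*\sum_j\mu_jg_i(y_j)$. Consider a plan with no promotions and with $N_1\ll N_2\ll\dots\ll N_L$. It lies in $\mathcal D$ and makes $f_j$ negative for every span-of-control row. Hence some global row has $\mu_j>0$, and for this row $y_j\neq0$.

By (3) and $O\le I_{l+1}<qI$, we have $N>(1+q)I$. Thus $m_2>0$.

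*All openings are used.* Suppose $O<I_{l+1}$. For small $\eta>0$, multiply $m_1,m_2,\dots$ by $1-\eta$ and add the removed mass to $m_0$. This preserves $N$ and relaxes the dismissal constraint of the grade below, so the plan stays in $\mathcal D$. Since $\Lambda_1=m_1\rho/q$, the transfer multiplies each $\Lambda_\tau$ with $\tau\ge1$ by $1-\eta$. It therefore multiplies $G(y)-Ny$ by $1-\eta$. By (6), $\mathcal L$ strictly falls, a contradiction.

Hence $O=I_{l+1}>0$. Let $n$ be the first index with $p_n<1$.

*No cohort is emptied.* Suppose $m_i>0=m_{i+1}$, so that $i\ge2$. By (5), $R_{i-1}$ is strictly increasing. For $y\ne0$, formula (7) gives
$$g_i(y)=R_{i-1}\big(p_{i-1}\rho(y)\big)\frac{\rho(y)}q>\frac{\rho(y)}q=g_{i+1}(y).$$
This contradicts (8), because $i+1$ is raisable and $i$ is lowerable.

*Promotion never pauses.* Suppose $p_{i-1}<1=p_i$. Then $i$ is raisable. By Proposition 4, the infimum in (9) equals $\gamma_{i+1}>\gamma_i$, a contradiction. The plan is therefore time-based with threshold $n$.

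*The threshold is positive.* Every $i>n$ is both raisable and lowerable, so $\gamma_i=\gamma_{n+1}$. For $1\le i\le n$, Proposition 4 and (8) give $\gamma_i\le\gamma_n\le\gamma_{n+1}$. Since $G(y)-Iy$ is homogeneous in $(m_1,m_2,\dots)$,
$$\sum_{i\ge1}m_ig_i(y)=G(y)-Iy .$$
Combining these facts,
$$\sum_j\mu_j\big(G(y_j)-Iy_j\big)\le(N-I)\sum_j\mu_jg_{n+1}(y_j). \tag{10}$$
By (2) and (5), $\Lambda_i(y)\ge m_i\rho(y)/q$ for $i\ge1$. On the other hand, $p_1>0$ and (7) give $g_1(y)<\rho(y)/q$ for $y\ne0$. So (10) fails if $n=0$.

*The bound on the threshold.* Subtract $(N-I)\sum_j\mu_jy_j$ from both sides of (10). By (5) and (7), $g_{n+1}(y)-y\le a_{n+1}y^2e^{|y|}$. With (6), this gives
$$\tfrac12Ve^{-Y}\le(N-I)a_{n+1}e^{Y}\le(N-I)\,\varepsilon(n+1)e^Y.$$
Theorem 2 below, whose proof is independent of this one, gives $V\ge\frac38\varepsilon S(N-I)$. The bound follows. □

## 4. The Half Rule

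Fix the intake $I$ and the outflow $O$ of a grade, with $0<O<qI$. Define $W>1$ by
$$q^W=O/I .$$
If $W$ is an integer, *strict seniority* produces this outflow by promoting every surviving employee at time-in-grade $W$. For any $W$, equation (3) gives $S=\langle W+1\rangle$.

Let $n=\lfloor (W+1)/2\rfloor$, an integer nearest to $W/2$. Let $\alpha\in[\langle n\rangle,\langle n+1\rangle)$ solve
$$S=\langle n+1\rangle+\frac{q^n\alpha(\alpha-1)}{\langle n\rangle}. \tag{11}$$
On this interval the right side increases from $\langle2n\rangle$ to $\langle2n+2\rangle$. So $\alpha$ exists and is unique, and $1<\alpha<1/\varepsilon$.

**THEOREM 2 (Least Variance).** *Let $0<O<qI$. Among all plans with intake $I$ and outflow $O$, the variance $V$ is uniquely minimized by the time-based plan*
$$p_\tau=1\ \ (\tau<n),\qquad p_n=\frac{\alpha-1}{q\langle n\rangle},\qquad p_\tau=\frac{\alpha-1}{q\alpha}\ \ (\tau>n). \tag{12}$$
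*With $B=\langle n+1\rangle$, the minimum is*
$$V^*(N,I)=\varepsilon I\left[\frac{B(B-1)}{1+q}+\alpha(S-B)\right]\ >\ \frac34\cdot\frac{\varepsilon I\,S(S-1)}{1+q}. \tag{13}$$

*Proof.* For any plan, put $\alpha_\tau=a_\tau/\varepsilon$. Then
$$\alpha_1=1,\qquad \alpha_{\tau+1}=1+qp_\tau\alpha_\tau,\qquad 1\le\alpha_\tau\le\langle\tau\rangle,\qquad V=\varepsilon\sum_{\tau\ge1}m_\tau\alpha_\tau .$$
Plan (12) is the plan with $p_0=1$ and $\alpha_\tau=\alpha_\tau^*:=\min\{\alpha,\langle\tau\rangle\}$. Its means beyond $n$ form a geometric series with sum $Iq^n\alpha(\alpha-1)/\langle n\rangle$. By (11), it has the required size and hence the required outflow. Its variance is the expression in (13), because $\sum_{\tau=1}^nq^\tau\langle\tau\rangle=B(B-1)/(1+q)$.

To prove optimality, set
$$\lambda=\alpha+\frac{\alpha(\alpha-1)}{2\alpha-1}>\alpha,\qquad \varphi(x)=x(x-1)(x-\lambda). \tag{14}$$
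Then $\varphi'(\alpha)=0$. So $\varphi$ strictly decreases from zero on $[1,\alpha]$ and strictly increases afterwards.

Let $\pi_\tau=\prod_{i=2}^\tau(1-1/\alpha_i)$, so that $\pi_1=1$ and $\pi_\tau\le q^{\tau-1}$. By induction, $m_\tau=m_1\pi_\tau\alpha_\tau=m_1\pi_{\tau-1}(\alpha_\tau-1)$ for $\tau\ge2$. Also $\pi_{\tau-1}-\pi_\tau=\pi_{\tau-1}/\alpha_\tau$. Therefore
$$\frac V\varepsilon-\lambda(N-I)=m_1\Big[1-\lambda+\sum_{\tau\ge2}(\pi_{\tau-1}-\pi_\tau)\,\varphi(\alpha_\tau)\Big]. \tag{15}$$

The unique minimizer of $\varphi$ on $[1,\langle\tau\rangle]$ is $\alpha_\tau^*$. The values $\varphi_\tau=\varphi(\alpha_\tau^*)$ are nonincreasing, and constant for $\tau\ge n+1$. Summation by parts gives
$$\sum_{\tau\ge2}(\pi_{\tau-1}-\pi_\tau)\varphi(\alpha_\tau)\ \ge\ \sum_{\tau\ge2}(\pi_{\tau-1}-\pi_\tau)\varphi_\tau=\varphi_2-\sum_{\tau=2}^n\pi_\tau(\varphi_\tau-\varphi_{\tau+1}).$$
Plan (12) attains equality here, and it maximizes every $\pi_\tau$ with $\tau\le n$. So it minimizes the bracket in (15), and that minimum is negative. It also maximizes $m_1$. Hence it minimizes (15).

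Any other minimizer has $m_1=qI$, and has $\alpha_\tau=\alpha_\tau^*$ whenever $\pi_{\tau-1}>0$. Since $\alpha_\tau^*>1$ for $\tau\ge2$, induction shows that it equals (12).

For the inequality in (13), put $A=\langle n\rangle$ and $\Delta=S-B=q^n\alpha(\alpha-1)/A$. Using $B-1=qA$,
$$S(S-1)-\frac{(1+q)V^*}{\varepsilon I}=\Delta\big(S-\alpha-q(\alpha-A)\big). \tag{16}$$
The expression $\alpha+q(\alpha-A)-\Delta$ is concave in $\alpha$. At $\alpha=A$ it equals $A-q^n(A-1)\ge1$. At $\alpha=B$ it equals $B-q^{n+1}(B-1)\ge1$. So (16) is at most
$$\Delta(S-1-\Delta)\le(S-1)^2/4<S(S-1)/4.\qquad\square$$

REMARK 1. Plan (12) lets a cohort's ratio of variance to mean grow until it reaches $\varepsilon\alpha$. It then promotes just enough to hold the ratio there.

REMARK 2. For integer $W$, strict seniority has variance $V^{\rm sen}=\varepsilon IS(S-1)/(1+q)$. Promoting the same fraction at every time-in-grade gives $\varepsilon IS(S-1)/(2-1/S)$, which is larger. By (13), $V^*>\frac34V^{\rm sen}$. If $W=2n-1$, then $\alpha=\langle n\rangle$, and (16) gives
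$$\frac{V^*}{V^{\rm sen}}=1-\frac{q^{2n}\langle n\rangle(\langle n\rangle-1)}{S(S-1)} .$$
This tends to $3/4$ when first $q\to1$ and then $n\to\infty$, so the constant is sharp. In the same limit, the ratio of the variances of the two classical rules tends to one.

As an example, take $q=0.95$ and $W=9$. Plan (12) promotes nobody before time-in-grade 5, and about 18% of each cohort annually from then on. Its variance is about 17% below that of strict seniority.

### Tight Targets

We now return to the full model (4), with arbitrary $\theta_l$, and let the targets approach the limit of what can be met in expectation. Fix a staffing vector $\bar N>0$. By (3), the intakes that fill every opening by promotion are
$$\bar I_L=\varepsilon_L\bar N_L,\qquad \bar I_l=\varepsilon_l\bar N_l+q_l\bar I_{l+1}.$$

**Assumption 2 (Tight Targets).** *There are a set $\mathcal J_0\subseteq\mathcal J$ and numbers $b_j$ such that $U_j=u_j\cdot\bar N+\delta b_j$ for $j\in\mathcal J_0$, where $\delta>0$. The other targets are fixed and satisfy $U_j>u_j\cdot\bar N$. Moreover:*

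1. *Only $x=0$ satisfies $u_j\cdot x\le0$ for all $j\in\mathcal J_0$.*
2. *Some $x$ satisfies $u_j\cdot x<b_j$ for all $j\in\mathcal J_0$.*
3. *$\bar I_{l+1}<q_l\bar I_l$ for all $l<L$.*

The first two conditions say that $\bar N$ is the only staffing vector that meets the targets at $\delta=0$, and that a small $\delta>0$ creates slack. They hold, for example, with two grades and headcount, budget and productivity rows $(1,1)$, $(1,3)$ and $-(1,2)$, when $\delta$ relaxes the productivity target.

For $l<L$, define $W_l$ by $q_l^{W_l}=\bar I_{l+1}/\bar I_l$, and let $\bar V_l=V^*(\bar N_l,\bar I_l)$. The top grade has no promotions, so its variance is $\bar V_L=\bar N_Lq_L/(1+q_L)$. Put $\sigma_j=\frac12\sum_lu_{jl}^2\bar V_l$ and
$$K=\max\Big\{\sum_{j\in\mathcal J_0}\mu_j\sigma_j\ :\ \mu\ge0,\ \sum_{j\in\mathcal J_0}\mu_ju_j=0,\ \sum_{j\in\mathcal J_0}\mu_jb_j=1\Big\}. \tag{17}$$

**THEOREM 3 (Half Rule).** *Suppose Assumptions 1 and 2 hold, and fix any $\theta_l\in(0,\infty]$. Then $0<K<\infty$, and the following hold for (4) as $\delta\downarrow0$.*

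1. *The optimal risk level is $k^*=K/\delta+O(1)$.*
2. *For any choice of optimal plans, $I_l\to\bar I_l$. In each grade $l<L$, every $p_\tau$ converges to its value in (12) with $W=W_l$.*
3. *For all sufficiently small $\delta$, every optimal plan is time-based in every grade $l<L$, and its threshold $n_l$ satisfies*
$$\left|n_l-\frac{W_l}{2}\right|\le\frac12 .$$

*Proof.* See Appendix A.4. □

Given $\bar N$, the limiting plan depends only on the retention probabilities. Wages, productivities and the relative weights of the targets do not enter it.

## 5. Conclusions

The JLS model can produce time-based progression from the control of risk alone. A threshold in its solution is therefore not, by itself, evidence of learning or disengagement. Those effects may well dominate in the civil service data, which are not flat. Our results identify a further cause, which is that intakes and promotion fractions are fixed before resignations are seen.

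One case remains open. We have not determined whether optimal plans must be time-based when some $\theta_l$ is finite and the targets are far from tight.

## A. Proofs Omitted from the Main Text

### A.1. Proof of Proposition 1

The first three claims hold for $R_0=1$. Suppose they hold for $R=R_\tau$, and write $\hat R=R_{\tau+1}$ and $p=p_\tau$. We have $0<\rho'<1$, $\rho''=\rho'(1-\rho')$ and $\rho'''=\rho''(1-2\rho')$. With $R$ and its derivatives evaluated at $p\rho(y)$,
$$
\begin{aligned}
q\hat R'&=pR'\rho'^2+R\rho''\ \ge\ 0,\\
q(\hat R-\hat R')&=\rho'^2\big[(1-p)R+p(R-R')\big],\\
q\hat R''&=p^2R''\rho'^3+3pR'\rho'\rho''+R\rho'''\ \ge\ -pR'\rho'^2-R\rho''=-q\hat R'.
\end{aligned}
$$
The second line is a product of positive nondecreasing functions. Thus $\hat R-\hat R'$ is positive and nondecreasing, which also gives $\hat R''\le\hat R'$. This completes the induction.

Gronwall's inequality now gives the first part of (5). Integrate $\Lambda_\tau''=m_\tau R_\tau'$ twice, and use $a_\tau\le1$ and $V=\sum_\tau m_\tau a_\tau$. This gives the rest of (5) and (6). □

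### A.2. Proof of Proposition 2

By independence of pipelines (JLS, Theorem 2), each constraint of the $T$-period model is a sum of terms of the form (2), one for each cohort present.

Take a $T$-period plan that is feasible at level $k$. In each grade, let $m^{(t)}$ be the sequence of means of the cohort entering at time $t\in[T]$, padded with zeros after the horizon. Sum each constraint over time, and regroup the terms by cohort.

The result is the sum over $t$ of the corresponding constraint of (4), evaluated at $m^{(t)}$, apart from two kinds of terms. These are the terms of the initial employees and the final outflows created by the padding. Intakes are bounded by the headcount target, and means decay geometrically. By (5), both kinds of terms total $O(1)$, uniformly in $T$.

By convexity, the average $T^{-1}\sum_tm^{(t)}$ violates each constraint of (4) at level $k$ by at most $O(1/T)$. By compactness and continuity, these averages have limit points, and each is feasible at level $k$. This proves $\liminf k_T^*\ge k^*$. Taking $k=k^*$ proves the claim about limit points, once we know that $k_T^*\le k^*$.

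For that inequality, let all new cohorts follow the optimal stationary plan $m$. In each grade, let all $N$ initial employees follow the fractions of the sequence $e_t=\sum_{\tau\ge0}m_{\tau+t}$, which has $e_0=N$. This sequence is the sum of the shifts of $m$. A convex homogeneous function is subadditive, so the contribution of the initial employees at time $t$ is at most
$$\sum_{\tau\ge0}m_\tau z_{\tau+t,\tau}(y)\le\sum_{\tau\ge0}\Lambda_\tau\big(z_{\tau+t,\tau}(y)\big)=\sum_{\tau\ge t}\Lambda_\tau(y).$$
The inequality uses (5). The same argument bounds their outflow term by $\sum_{\tau\ge t}\Lambda_\tau((1-p_\tau)y)$. Adding the new cohorts shows that every constraint holds at level $k^*$ in every period. □

### A.3. Proof of Proposition 4

Put $\Psi(z)=e^{-z}R_i(z)$ and $P(z)=e^z\kappa(z)$. By Proposition 1, $\Psi$ is positive and strictly decreasing. Since $\rho'(z)=qe^{z-\rho(z)}$ and $p_i=1$,
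$$R_{i+1}(z)=e^z\Psi(\rho(z)),\qquad z_{\tau,i}=\rho(z_{\tau,i+1})\quad(\tau>i).$$
Substituting into (7),
$$g_{i+1}(y)-g_i(y)=ye^y\big[\Psi(\rho(y))-\Psi(y)\big]+\Psi(y)P(y)-\sum_{\tau>i}\Phi\big(z_{\tau,i+1}(y)\big), \tag{18}$$
where $\Phi(z)=\Psi(\rho(z))\,[P(z)-P(\rho(z))]$.

*Step 1: $\Phi$ increases with $|z|$ on each side of zero.* In the variable $v=e^z-1$, the map $\rho$ becomes $v\mapsto qv$, and
$$P=(1+v)\log(1+v)-q^{-1}(1+qv)\log(1+qv).$$
Let $Q(v)=P(z)-P(\rho(z))$. Direct differentiation gives $Q(0)=Q'(0)=0$ and
$$Q''(v)=\frac{(1-q)(1-q^2)}{(1+v)(1+qv)(1+q^2v)}>0 .$$
For $z<0$, both $\Psi(\rho(z))$ and $Q(v)$ are positive and increase with $|z|$. For $z>0$,
$$\Phi(z)=R_i(\rho(z))\cdot\frac{Q(v)}v\cdot\frac v{1+qv},$$
and all three factors are positive and nondecreasing.

*Step 2: the worst case is no further promotion.* Let $y_0=y$ and $y_{s+1}=\rho(y_s)$. These numbers tend monotonically and geometrically to zero. Since every $p_\tau\le1$, the number $z_{i+1+s,\,i+1}(y)$ lies between $0$ and $y_s$.

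Write $\Psi_s=\Psi(y_s)$ and $P_s=P(y_s)>0$. By Step 1, the sum in (18) is at most $\sum_{s\ge0}\Psi_{s+1}(P_s-P_{s+1})$. Summation by parts then gives
$$g_{i+1}(y)-g_i(y)\ \ge\ ye^y(\Psi_1-\Psi_0)-\sum_{s\ge0}(\Psi_{s+1}-\Psi_s)P_s. \tag{19}$$

*Step 3: the right side of (19) is positive.* If $y<0$, then $y_s$ increases, so $\Psi_{s+1}<\Psi_s$. Both terms on the right of (19) then contribute positively.

Suppose $y>0$. Then
$$e^{y_s}(\Psi_{s+1}-\Psi_s)=e^{y_s}\int_{y_{s+1}}^{y_s}e^{-z}(R_i-R_i')(z)\,dz=C_s\big(e^{y_s-\rho(y_s)}-1\big),$$
where $C_s$ is a value of $R_i-R_i'$ on $[y_{s+1},y_s]$. By Proposition 1, $C_s$ is positive and nonincreasing in $s$. The same holds for the second factor, because $z-\rho(z)$ is increasing. The sum in (19) is therefore at most
$$e^y(\Psi_1-\Psi_0)\sum_{s\ge0}\kappa(y_s).$$
Finally, $\rho'<1$ gives $\kappa(y_s)<y_s-y_{s+1}$. Hence $\sum_s\kappa(y_s)<y$, and the right side of (19) is positive. □

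### A.4. Proof of Theorem 3

Implied constants may depend on the data, but not on $\delta$, the plan, or the index $i$.

Call $\mu\in\mathbb R_+^{\mathcal J_0}\setminus\{0\}$ a *dependency* if $\sum_j\mu_ju_j=0$. One exists, by Assumption 2(1) and Gordan's theorem. Assumption 2(2) gives $\sum_j\mu_jb_j\ge c\sum_j\mu_j$ for all dependencies, with $c>0$. So the feasible set in (17) is nonempty and compact, and $0<K<\infty$.

Every dependency puts positive weight on a global row. This is because all span-of-control rows have $u_j\cdot N<0$ when $0<N_1\ll\dots\ll N_L$.

**Upper bound on $k^*$.** By Farkas' lemma and (17), some $x^*$ satisfies $u_j\cdot x^*+\sigma_j/K\le b_j$ for all $j\in\mathcal J_0$. Fix $c_1>\max_{l<L}\bar N_l/(2K\theta_l)$. Take sizes $N=\bar N+\delta x^*$, with outflows $O_L=0$ and $O_l=I_{l+1}-c_1\delta$. By (3), these determine intakes $I_l=\bar I_l+O(\delta)$. Use plan (12) in each grade $l<L$.

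The variance $V=\lim_{y\to0}2(G(y)-Ny)/y^2$ is convex in $m$. Hence $V^*$ is convex, and so locally Lipschitz, on the open set $(1+q)I<N<I/\varepsilon$. It follows that $V_l=\bar V_l+O(\delta)$.

Let $k=K/\delta+c_2$ with $c_2\ge0$. For small $\delta$, (6) shows that $h_l\le0$, and that $f_j<0$ for $j\notin\mathcal J_0$. For $j\in\mathcal J_0$, it gives
$$f_j\le-\frac{\delta\sigma_j}K+\frac{\sigma_j+c_3\delta}{k},$$
where $c_3$ does not depend on $c_2$. This is nonpositive once $c_2\ge c_3K/\min_j\sigma_j$. Thus $k^*\le K/\delta+O(1)$.

**Lower bound on $k^*$.** Take any plan that is feasible at a level $k>0$. By (6), $u_j\cdot(N-\bar N)\le\delta b_j$ for $j\in\mathcal J_0$. Assumption 2(1) then gives $N=\bar N+O(\delta)$. Also $O_l\le I_{l+1}$, so (3) gives $I_l\le I_l':=\bar I_l+c_4\delta$ for some constant $c_4$.

For $l<L$, raise the intake to $I_l'$ by the transfer used in the proof of Theorem 1. This multiplies the variance by $(N_l-I_l')/(N_l-I_l)$. Therefore
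$$V_l\ \ge\ \frac{N_l-I_l}{N_l-I_l'}\,V^*(N_l,I_l')\ \ge\ \bar V_l-O(\delta). \tag{20}$$
In the top grade, $V_L=\bar V_L+O(\delta)$ and $I_L=\bar I_L+O(\delta)$.

Let $\mu$ attain the maximum in (17). Put $\omega_l=\sum_j\mu_ju_{jl}^2>0$ and $\bar u=\max_{j,l}|u_{jl}|$. From $\sum_j\mu_jf_j\le0$ and (6),
$$\delta\,k\,e^{\bar u/k}\ \ge\ \tfrac12\sum_l\omega_lV_l\ \ge\ K-O(\delta). \tag{21}$$
For small $\delta$ this rules out $k=1$. By monotonicity of the constraints in $k$, it rules out all $k\le1$. For $k\ge1$ we have $ke^{\bar u/k}\le k+e^{\bar u}$. So $k\ge K/\delta-O(1)$, which proves part 1.

**Convergence of optimal plans.** At $k=k^*$, the left side of (21) is $K+O(\delta)$. Together with (20), this forces $V_l\to\bar V_l$, and then $I_l\to\bar I_l$. The quantities $N$ and $V$ are continuous under coordinatewise convergence. So in each grade $l<L$, every limit point of the optimal plans has size $\bar N_l$, intake $\bar I_l$ and variance $\bar V_l$. Uniqueness in Theorem 2 proves part 2.

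**The multipliers.** Now let $\mu,\nu$ be as in Proposition 3. For small $\delta$, the constraints outside $\mathcal J_0$ are slack at the optimal plan, so their multipliers vanish.

Evaluate $\mathcal L\ge0$ at the plan with no promotions and sizes $\bar N+x$, where $x$ ranges over a small fixed ball. By (6),
$$\sum_j\mu_j\,u_j\cdot x-\sum_{l<L}\nu_l\,\varepsilon_{l+1}(\bar N_{l+1}+x_{l+1})\ \ge\ -O(\delta).$$
Taking $x=0$ gives $\nu_l=O(\delta)$. General $x$ then gives $\sum_j\mu_ju_j=O(\delta)$. Thus every limit point of $\mu$ is a dependency. Fix a grade $l<L$. It follows that $\omega=\sum_j\mu_ju_{jl}^2$ is bounded away from zero.

**The marginal costs.** Define
$$\beta_i=\sum_{\tau\ge i}\ \prod_{s=i}^{\tau-1}(qp_s)^2\le\frac1{1-q^2},\qquad \Gamma_i=a_i-\frac\varepsilon2\beta_i .$$
For $|y|\le1$, (5) gives
$$R_i(y)=1+a_iy+O(y^2),\qquad z_{\tau,i}(y)=y\prod_{s=i}^{\tau-1}qp_s+O(q^{\tau-i}y^2).$$
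Also $\kappa(z)=\varepsilon z^2/2+O(|z|^3)$. So (7) yields $g_i(y)=y+\Gamma_iy^2+O(|y|^3)$.

The computation that gave (7) also gives
$$\frac{\partial H(y)}{\partial m_i}=yR_i\big((1-p_i)y\big)-\frac yqR_{i-1}\big((1-p_{i-1})y\big)-\sum_{\tau\ge i}(R_i\kappa)\Big(z_{\tau,i}\big((1-p_\tau)y\big)\Big),$$
which equals $(1-1/q)y+O(y^2)$. Since $\nu_l$ and $1/k^*$ are both $O(\delta)$,
$$\gamma_i=\gamma+\frac{\omega}{k^*}\big(\Gamma_i+O(\delta)\big), \tag{22}$$
where $\gamma$ does not depend on $i$.

Let $n$, $\alpha$ and $\lambda$ belong to the limiting plan, as in (11) and (14). In that plan, for $i>n$, we have $a_i=\varepsilon\alpha$ and $\beta_i=\alpha^2/(2\alpha-1)$. Hence $\Gamma_i=\Gamma^*:=\varepsilon\lambda/2$ for these $i$. The number $\lambda$ is strictly increasing in $\alpha$, and $1<\alpha<1/\varepsilon$. Therefore
$$\frac\varepsilon2<\Gamma^*<\Gamma_\infty:=1-\frac1{2(1+q)}. \tag{23}$$

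By part 2, for small $\delta$ the index $n+1$ is both raisable and lowerable in the optimal plan, and $\Gamma_{n+1}\to\Gamma^*$. By (8) and (22), uniformly in $i$,
$$\Gamma_i\ge\Gamma^*-o(1)\qquad\text{for every raisable } i. \tag{24}$$

**The plan is time-based.** If $m_{i-1}>0=m_i$, then $i$ is raisable and $\Gamma_i=\varepsilon/2$. For small $\delta$, this contradicts (23) and (24). So no cohort is emptied.

Whenever $p_\tau=1$, we have $a_{\tau+1}-a_\tau=\varepsilon(1-a_\tau)$ and $\beta_\tau=1+q^2\beta_{\tau+1}\ge\beta_{\tau+1}$. Hence
$$\Gamma_{\tau+1}-\Gamma_\tau\ \ge\ \varepsilon(1-a_\tau)>0. \tag{25}$$
The bound on $\beta_\tau$ also gives $1-a_\tau\ge\Gamma_\infty-\Gamma_\tau$.

Suppose $p_{i-1}<1=p_i$, so that $i$ is raisable. By (24) and (25), every index $\tau$ in the infimum in (9) satisfies
$$\Gamma_\tau\ge\Gamma_{i+1}\ge q\Gamma_i+\varepsilon\Gamma_\infty\ge\Gamma^*+\varepsilon(\Gamma_\infty-\Gamma^*)-o(1).$$
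By (22) and (23), this contradicts (9) with $i_0=n+1$. So for small $\delta$, the plan is time-based with some threshold $n'\le n$.

**The threshold.** Let $\bar\Gamma_i$ be the value of $\Gamma_i$ in the limiting plan. Suppose a threshold $n'<n$ occurs for arbitrarily small $\delta$. The index $n'+1$ is then raisable, so (24) gives $\bar\Gamma_{n'+1}\ge\Gamma^*$.

By (25), $\bar\Gamma_1<\dots<\bar\Gamma_n$. With $A=\langle n\rangle\le\alpha$,
$$\bar\Gamma_n=\varepsilon\left[A-\frac12-\frac{(\alpha-1)^2}{2A^2}\cdot\frac{\alpha^2}{2\alpha-1}\right].$$
This expression is strictly increasing in $A$ and equals $\Gamma^*$ at $A=\alpha$. So $n'<n$ requires both $n'=n-1$ and $\alpha=\langle n\rangle$. In that case $W_l=2n-1$, and both $n-1$ and $n$ are at distance $1/2$ from $W_l/2$. In every other case, $n'=n=\lfloor(W_l+1)/2\rfloor$ for all small $\delta$. This proves part 3. □
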